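# Momentum in multi-pass training: a fixed data order collapses the critical learning rate, reshuffling restores it

Claude

*Autonomous unpublished manuscript*

## Abstract

On fresh data, large batches stabilize momentum. In power-law kernel (PLK) regression with capacity exponent $q>1$, Wang et al. (2026) obtain the critical learning rates $\min\{1,B(1-\beta)\}$ for Polyak and $\min\{1,B^q(1-\beta)\}$ for Nesterov. We show that this protection disappears when the same $M$ mini-batches are replayed in the same order. The critical learning rate of both methods becomes $(1-\beta)^2+M^{-2}$ up to constants, however large the batches are (for Nesterov, when $1-\beta\ge M^{-2}$). In the large-batch limit we determine the exact stability boundary of every linear optimizer with finite memory. For Polyak with long epochs it is $\eta\lambda_1=\min\{2(1+\beta),\,2q(1-\beta)^2/(1+\beta)\}$, where $\lambda_1$ is the top curvature. No optimizer in this class stays stable for long epochs once its effective learning rate exceeds $q$ times the SGD limit. On the same dataset, reshuffling after each epoch restores the whole full-batch stability region.

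## 1 Introduction

Momentum helps large-batch training by raising the effective learning rate $\eta_\beta=\eta/(1-\beta)$. In one-pass PLK regression, stability allows $\eta_\beta$ to reach order $B$ for Polyak and $B^q$ for Nesterov, whereas SGD is limited to order one [1]. The batch-size phase diagram of [1] rests on this gap.

When data are limited, the simplest way to keep training is to repeat the pass. The mini-batches are still random, and for large $B$ each of their Hessians is close to the population Hessian. One would expect the stability region to be nearly unchanged.

> **Question:** *Do large batches still stabilize momentum when they are replayed in a fixed order?*

They do not. The cause is an interaction between the two ends of the PLK spectrum: the sharp underdamped directions and the flat directions that memorize the data.

**Our contributions.** Let $D=MB$ be the size of the dataset.

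- **Critical learning rates** (Section 4). With high probability,
$$\eta^{\rm crit}_{\rm sgd}\eqsim1,\qquad \eta^{\rm crit}_{\rm polyak}\eqsim\eta^{\rm crit}_{\rm nesterov}\eqsim(1-\beta)^2+M^{-2}.$$
The lower bound for Nesterov assumes $1-\beta\ge M^{-2}$.
- **Exact boundaries** (Section 5). For fixed $M$ and $B\to\infty$, a linear optimizer that is stable on the population problem diverges when its frequency response at a harmonic of the epoch lies in an explicit region. It converges when all these responses avoid the closure of that region. This gives closed-form thresholds for Polyak and Nesterov and a limit on every linear optimizer.
- **Reshuffling** (Section 5). In the same limit, a fresh permutation in each epoch removes the instability.

**Remark 1 (Why a fixed order destabilizes momentum).** This heuristic is not used in the proofs. The flat directions move slowly and can store any vector of training residuals. Suppose they store a pattern $d$ equal to the top feature times $e^{i\omega k}$ on batch $k$. The sharpest direction tracks this periodic signal, and the optimizer observes the residual $d/(1-\nu)$, where $\nu$ is the response defined in (3). Stable SGD has $\operatorname{Re}\nu<1$. An underdamped direction overshoots and can have $\operatorname{Re}\nu>1$. The observed residual is then negatively correlated with $d$, so gradient steps reinforce the pattern. Larger batches do not average it out, because it is coherent within each batch.

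## 2 Related work

**Stability of stochastic momentum.** The closest work is [1], whose model we use. Stability thresholds and batch-size trade-offs are also studied in [2–5], all with independently sampled batches. Yarotsky and Velikanov [6] introduced the class of finite-memory optimizers that we consider. They showed that, under independent sampling, one buffer permits an arbitrarily large effective learning rate. Corollary 2 shows that this fails for a fixed order.

**Shuffling.** For SGD on strongly convex sums, shuffling once and reshuffling satisfy the same guarantees in [7]. Shuffled momentum methods are known to converge for sufficiently small steps [8]. The divergence results we know of have other causes: specially constructed finite sums [9], oscillating covariate shift [10], or batch normalization [11]. Our data are i.i.d. Gaussian, our model is linear, and the instability survives as all batch Hessians converge to one operator.

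**Origins of the tools.** The role of phase in learning a periodic signal is classical in repetitive and adaptive control [12, 13]. The first step of Appendix B.1 is a circle-criterion argument; see [14] for such arguments in optimization. Locating outlying eigenvalues through a small determinant follows [15, 16], and Lemma C.2 uses the leave-one-out method of [17].

## 3 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\eqsim$ hide constants that depend only on the spectrum. In Appendices C and D they may also depend on $M$ and the optimizer. We write $\delta=1-\beta$.

### 3.1 PLK regression on a fixed dataset

The features $\phi_1,\dots,\phi_D$ are i.i.d. $\mathcal N(0,H)$ in $\ell^2$, with $H=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$. The labels $y_a$ are values of a square-integrable target plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The population excess risk is $\mathcal E$. No source condition is needed.

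**Assumption 1.** $\lambda_j\eqsim j^{-q}$ for some $q>1$.

Almost surely the features are linearly independent, so their span $S$ contains a unique interpolant $\hat\theta$. We split the samples into $M\ge2$ consecutive batches of size $B$. Step $k$ uses batch $k\bmod M$, with Hessian $\hat H_k=B^{-1}\sum_a\phi_a\otimes\phi_a$, the sum running over that batch. Its gradient at $v_k$ is $g_k=\hat H_k(v_k-\hat\theta)$.

### 3.2 Optimization methods

Polyak ($\gamma=0$) and Nesterov ($\gamma=\beta$) start from $\theta_{-1}=\theta_0=0$ and iterate
$$v_k=\theta_k+\gamma(\theta_k-\theta_{k-1}),\qquad \theta_{k+1}=\theta_k+\beta(\theta_k-\theta_{k-1})-\eta g_k .$$
SGD is the case $\beta=0$. The sequences $\theta_k$ and $v_k$ converge or blow up together.

More generally, a **linear optimizer** is a rule
$$v_k=-\sum_{0\le l<k}G_{k-l}\,g_l,\qquad G(z)=\sum_{\tau\ge1}G_\tau z^{-\tau}=\frac{Q(z)}{P(z)} .$$
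Here $P,Q$ are real polynomials with $\deg Q<\deg P$. We require that $P$ has a simple root at $1$ and its other roots in the open unit disk, and that the **effective learning rate** $\eta_{\rm eff}=Q(1)/P'(1)$ is positive. The momentum methods have
$$G=\eta\Psi,\qquad \Psi(z)=\frac{(1+\gamma)z-\gamma}{(z-1)(z-\beta)},\qquad \eta_{\rm eff}=\eta_\beta. \tag{1}$$

An optimizer is **population stable** if $1+\lambda G(z)\ne0$ whenever $0<\lambda\le\lambda_1$, $|z|\ge1$ and $z\neq1$. For (1), this is the usual full-batch condition $\eta\lambda_1<2(1+\beta)/(1+2\gamma)$.

## 4 Cyclic stability and critical learning rates

Let $P_i,Q_i$ be the coefficients of $P,Q$. The error $e_k=v_k-\hat\theta\in S$ obeys the $M$-periodic recursion
$$\sum_iP_i\,e_{k+i}=-\sum_iQ_i\,\hat H_{k+i}e_{k+i}. \tag{2}$$
One epoch acts linearly on the state space $S^{\deg P}$. We call the eigenvalues of this map the **multipliers**.

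**Definition 1.** The cyclic run is *stable* if every multiplier has modulus less than one. It is *divergent* if some multiplier has modulus greater than one. The *critical learning rate* is the supremum of the stable learning rates.

A stable run converges exponentially to $\hat\theta$. In a divergent run started at zero, $\mathcal E(v_k)$ almost surely grows exponentially along a subsequence (Lemma A.1).

> **Theorem 1 (Critical learning rate under a fixed order).** There are constants $c,C>0$, depending only on the spectrum, such that the following holds with probability tending to one as $D\to\infty$, uniformly over $M\ge2$ and $B\ge\log D$. Simultaneously for all $\beta\in[0,1)$:
>
> (a) Polyak and Nesterov are divergent for every $\eta\ge C\big((1-\beta)^2+M^{-2}\big)$.
>
> (b) Polyak is stable for every $0<\eta\le c\big((1-\beta)^2+M^{-2}\big)$. The same holds for Nesterov if $1-\beta\ge M^{-2}$.

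The proof is in Appendix B.

**Comparison with one pass.** In [1], the scale $\eta\eqsim(1-\beta)^2$ separates the fully overdamped regime from the mixed-damping regime. Under a fixed order with $M\gtrsim(1-\beta)^{-1}$, it is the stability boundary itself. Whenever $1-\beta\ge M^{-2}$, stability forces $\eta_\beta\lesssim1$. The large-batch tunings of [1] have $\eta_\beta\to\infty$ and $M(1-\beta)\to\infty$, so they diverge if the pass is replayed indefinitely.

## 5 Exact stability boundaries in the large-batch limit

We now fix $M$ and the optimizer and let $B\to\infty$. "With high probability" refers to this limit. Theorem 2 and its corollaries use an asymptotically exact power law.

**Assumption 2.** $j^q\lambda_j\to\Lambda\in(0,\infty)$.

Define the response at frequency $\omega$ and the harmonics of the epoch by
$$\nu(\omega)=-\lambda_1G(e^{i\omega}),\qquad \omega_\ell=2\pi\ell/M,\quad -M/2<\ell\le M/2. \tag{3}$$
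With principal branches, set
$$\mathcal U_q=\Big\{\nu:\ \operatorname{Re}\nu>1,\ \ |\arg\nu|+q\,|\arg(1-1/\nu)|<\tfrac\pi2\Big\},$$
$$h(\nu)=\nu\,(1-1/\nu)^q,\qquad \kappa_D=\Lambda\Big(\frac{\pi}{qD\sin(\pi/q)}\Big)^q .$$
The region $\mathcal U_q$ contains the half-plane $\operatorname{Re}\nu>q$ (Lemma C.1).

> **Theorem 2 (Stability criterion for linear optimizers).**
>
> (a) If $\nu(\omega_\ell)\in\mathcal U_q$ for some $\ell\ne0$, the cyclic run is divergent with high probability. It has a multiplier $z^M$ with
> $$z=1+(1+o_{\mathbb P}(1))\,\frac{\eta_{\rm eff}\,\kappa_D}{h(\nu(\omega_\ell))}.$$
>
> (b) If the optimizer is population stable and $\nu(\omega_\ell)\notin\overline{\mathcal U_q}$ for every $\ell\ne0$, the cyclic run is stable with high probability.

Appendix C proves the theorem and the next two corollaries.

**Corollary 1 (Exact thresholds).** Define
$$\eta^*_{\rm polyak}=\frac1{\lambda_1}\min\Big\{2(1+\beta),\ \frac{2q(1-\beta)^2}{1+\beta}\Big\},\qquad \eta^*_{\rm nesterov}=\frac{2q(1-\beta)^2}{\lambda_1(1-\beta+2\beta^2)}.$$
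For Nesterov, assume $\beta\ge\beta_0$, where $\beta_0<1$ depends only on $q$. If $\eta<\eta^*$, the run is stable with high probability for every $M$. If $\eta>\eta^*$, it is divergent with high probability for every sufficiently large $M$.

For $q=2$ and $\beta=0.9$, the Polyak threshold is $\eta\lambda_1\approx0.021$. The full-batch threshold is $3.8$, about 180 times larger.

**Corollary 2 (A limit on all linear optimizers).** A linear optimizer with $\eta_{\rm eff}\lambda_1>2q$ is divergent with high probability for every sufficiently large $M$.

SGD is stable for $\eta\lambda_1<2$. Additional buffers and longer look-ahead can therefore gain at most a factor $q$.

The last result shows that the order is responsible for the collapse. It is proved in Appendix D.

> **Theorem 3 (Reshuffling restores stability).** Fix $M$ and a population-stable linear optimizer. Suppose that each epoch splits the same dataset into batches by an independent uniform permutation. With high probability over the dataset, $v_k\to\hat\theta$ in mean square and almost surely.

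## 6 Conclusion and discussion

With the same data and hyperparameters, momentum can converge under reshuffling and diverge under a single shuffle. This happens for arbitrarily large batches and, at high momentum with long epochs, over most of the full-batch range of learning rates.

The instability in Theorem 2 is slow. Its rate per step is of order $D^{-q}$, the rate at which the flattest empirical directions are fitted. Our results therefore concern training towards interpolation and do not rule out gains from momentum with early stopping. We leave three questions open:

- the best risk of an early-stopped cyclic run;
- the Nesterov threshold, uniformly in $B$, when $1-\beta<M^{-2}$;
- a version of Theorem 3 in which $M$ grows with $B$.

---

# Appendix

## A Technical preliminaries

### A.1 The characteristic matrix

Let $k(a)\in\{0,\dots,M-1\}$ be the batch of sample $a$. Define the $D\times D$ matrices
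$$K_{ab}=\frac{\langle\phi_a,\phi_b\rangle}{D},\qquad U_\ell=\operatorname{diag}\big(e^{i\omega_\ell k(a)}\big),\qquad K_\ell=U_\ell KU_\ell^*,$$
$$A(z)=I+\sum_\ell G(z_\ell)K_\ell,\qquad z_\ell=ze^{i\omega_\ell}.$$
Each $K_\ell$ is positive definite. Their sum is block diagonal, with blocks equal to the batch Gram matrices divided by $B$. Its norm is therefore $L:=\max_k\|\hat H_k\|$, and Cauchy–Schwarz gives
$$\Big\|\sum_\ell \alpha_\ell K_\ell\Big\|\le L\max_\ell|\alpha_\ell|\qquad(\alpha_\ell\in\mathbb C). \tag{4}$$

**Lemma A.1.** (i) The number $1$ is not a multiplier.

(ii) If $|z|\ge1$ and $z^M\neq1$, then $z^M$ is a multiplier exactly when $A(z)$ is singular.

(iii) If $A(z)$ is singular and $|z|>1$, then $\limsup_k\mathcal E(v_k)^{1/(2k)}\ge|z|$ almost surely over the label noise.

*Proof.* A nonzero number $z^M$ is a multiplier exactly when (2) has a nonzero complex solution $e_k=z^ku_k$ with $u$ periodic of period $M$. Write $u_k=\sum_\ell\hat u_\ell e^{i\omega_\ell k}$ and $r_a=\langle\phi_a,u_{k(a)}\rangle$. Then (2) reads
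$$P(z_\ell)\,\hat u_\ell=-\frac{Q(z_\ell)}D\sum_be^{-i\omega_\ell k(b)}r_b\phi_b\qquad\text{for all }\ell. \tag{5}$$

(i) Let $z=1$. The equation for $\ell=0$ and linear independence give $r=0$. The other equations then make $u$ constant. This constant lies in the span of the features and is orthogonal to all of them, so it vanishes.

(ii) Here every $P(z_\ell)$ is nonzero, so (5) determines $u$ from $r$. Substituting into the definition of $r$ gives $A(z)r=0$. The steps are reversible.

(iii) Suppose that $\limsup\|v_k\|^{1/k}<|z|$. Then the series
$$r_a=\sum_{k\equiv k(a)}z^{-k}\big(\langle\phi_a,v_k\rangle-y_a\big)$$
converges absolutely, where congruences are modulo $M$. Insert the update rule and use $\sum_{\tau\equiv d}G_\tau z^{-\tau}=M^{-1}\sum_\ell e^{i\omega_\ell d}G(z_\ell)$. This gives
$$A(z)r=-(1-z^{-M})^{-1}\big(z^{-k(a)}y_a\big)_a .$$
Since $A(z)$ is singular, the label vector lies in a proper subspace determined by the features. This has probability zero. Finally, the $H$-norm and the Euclidean norm are equivalent on $S$. ∎

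### A.2 Frequency response of momentum

For $0<\omega\le\pi$, put
$$t=\sin\tfrac\omega2,\qquad \bar t=\cos\tfrac\omega2,\qquad \chi=1+\beta-2\gamma\delta\in[\tfrac78,2],$$
$$\Delta=\delta^2+4\beta t^2=(1+\beta)^2t^2+\delta^2\bar t^2 .$$
Dividing the numerator and denominator of (1) by $z=e^{i\omega}$ gives
$$-\Psi(e^{i\omega})=\frac{1+2\gamma t^2+2i\gamma t\bar t}{2t\big((1+\beta)t-i\delta\bar t\big)}=\frac{\chi+4\gamma t^2}{2\Delta}+i\,\frac{\bar t\,(\delta+4\gamma t^2)}{2t\Delta}. \tag{6}$$
Negative frequencies follow by conjugation. In particular, $\operatorname{Re}\Psi<0$ on the unit circle away from $1$. The first numerator in (6) has modulus in $[1,3]$, so $2t\sqrt\Delta\,|\Psi(e^{i\omega})|\in[1,3]$.

Write $\psi_\ell=\Psi(e^{i\omega_\ell})$ and $T=1+\delta M$. At these frequencies $t\eqsim|\ell|/M$ and $\sqrt\Delta\eqsim\delta+t$. Hence, for $\ell\neq0$,
$$|\psi_1|\eqsim M^2/T,\qquad|\psi_\ell|\lesssim|\psi_1|/|\ell|,\qquad|\psi_\ell|\lesssim T\operatorname{Re}(-\psi_\ell). \tag{7}$$

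### A.3 Sharp and flat directions

We have $K=D^{-1}\sum_j\lambda_j\xi_j\xi_j^\top$ with independent $\xi_j\sim\mathcal N(0,I_D)$. Fix $J\ge2$. Let $\tilde K$ be the part of this sum with $j>J$, and put $\tilde K_\ell=U_\ell\tilde KU_\ell^*$. Let $V$ have the columns $U_\ell\xi_j/\sqrt D$ for $|\ell|\le J$ and $j\le J$. Then $V$ and $\tilde K$ are independent.

**Lemma A.2.** Fix $J$ and let $D\to\infty$. The following statements hold uniformly in $M$, with constants independent of $J$.

(i) With probability tending to one, $\|\tilde K\|\lesssim J^{1-q}$, $\lambda_{\min}(\tilde K)\gtrsim D^{-q}$, and at least $D/2$ eigenvalues of $\tilde K$ are $\lesssim D^{-q}$.

(ii) If $R=\varphi_D(\tilde K)$ for deterministic functions with $|\varphi_D|\le1$, then $\|V^*RV-(D^{-1}\operatorname{tr}R)I\|\to0$ in probability. In particular, $\|V\|\le2$ with probability tending to one.

*Proof.* (i) The trace of any partial sum of $K$ has variance at most $2/D$ times its squared mean. This gives the first bound.

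A standard Gaussian $D\times2D$ matrix has least singular value at least $\sqrt{2D}-\sqrt D-x$ with probability at least $1-e^{-x^2/2}$ [18]. Applying this to the terms $J<j\le J+2D$ gives the second bound.

The terms with $j>D/4$ have total trace $\lesssim D^{1-q}$. Their sum thus has at most $D/4$ eigenvalues above a suitable multiple of $D^{-q}$. The remaining terms have rank at most $D/4$, which gives the third bound.

(ii) Condition on $\tilde K$. The entry $D^{-1}\xi_j^\top U_\ell^*RU_{\ell'}\xi_{j'}$ has variance at most $2/D$ and mean
$$\mathbf 1_{j=j'}\,D^{-1}\sum_aR_{aa}\,e^{i(\omega_{\ell'}-\omega_\ell)k(a)}.$$
If $\ell\ne\ell'$, the phases sum to zero. The $R_{aa}$ are exchangeable, so this conditional mean has second moment at most $2/D$. The number of entries is bounded in terms of $J$. ∎

### A.4 A finite-rank reduction

**Lemma A.3.** Let $R$ be invertible, let $\Gamma=\operatorname{diag}(\Gamma_i)$, let $f\in\mathbb C$, and suppose $\|V\|\le2$. Assume that
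$$\|R\|\le\varrho,\qquad\|V^*RV-fI\|\le\varepsilon\varrho,\qquad\varrho\|E\|\le\varepsilon,\qquad\varrho\Big|\frac{\Gamma_i}{1+\Gamma_if}\Big|\le b\ \ \text{for all }i,$$
where $\varepsilon(1+8b)<1$. Then $R^{-1}+V\Gamma V^*+E$ is invertible.

Suppose instead that $R^{\pm1},\Gamma,E,f$ are holomorphic near a closed disk and that these bounds hold on its boundary. Then $\det(R^{-1}+V\Gamma V^*+E)$ and $\prod_i(1+\Gamma_if)$ have the same number of zeros in the disk.

*Proof.* Put $\Sigma=V^*RV-fI$ and $\Gamma'=(I+f\Gamma)^{-1}\Gamma$, so that $\|\Gamma'\Sigma\|\le b\varepsilon<1/2$. The matrix
$$I+\Gamma(fI+\tau\Sigma)=(I+f\Gamma)(I+\tau\Gamma'\Sigma)$$
is therefore invertible for $\tau\in[0,1]$. By Woodbury's identity,
$$(R^{-1}+V\Gamma V^*)^{-1}=R-RV(I+\Gamma'\Sigma)^{-1}\Gamma'V^*R,$$
which has norm at most $\varrho(1+8b)$. Hence $R^{-1}+V\Gamma V^*+\tau E$ is also invertible for $\tau\in[0,1]$.

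Both homotopies preserve the winding number of the determinant along the boundary. Since $\det(R^{-1}+V\Gamma V^*)=\det R^{-1}\cdot\det(I+\Gamma V^*RV)$, the argument principle completes the proof. ∎

## B Critical learning rates (Proof of Theorem 1)

We have $\mathbb E\exp(\|\phi_a\|^2/(4\operatorname{tr}H))\le e^{1/2}$. Chernoff's bound gives $\mathbb P(\operatorname{tr}\hat H_k>10\operatorname{tr}H)\le e^{-2B}\le D^{-2}$. We may therefore assume $L\lesssim1$.

### B.1 Stability

It suffices to prove stability in two cases.

**Case 1: $\eta L<\delta^2$.** Partial fractions give
$$\Psi(z)=\frac1\delta\Big(\frac1{z-1}-\frac{\beta-\gamma\delta}{z-\beta}\Big),\qquad0\le\beta-\gamma\delta\le\beta .$$
For $|z|\ge1$ with $z\ne1$, we have $\operatorname{Re}\frac1{z-1}\ge-\frac12$ and $|z-\beta|\ge\delta$. Thus $\operatorname{Re}\Psi(z)\ge-\delta^{-2}$. Whenever $|z|\ge1$ and $z^M\neq1$, every unit vector $r$ satisfies
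$$\operatorname{Re}\,r^*A(z)r\ge1-\eta L/\delta^2>0 .$$
Lemma A.1 gives stability.

**Case 2: $\eta LM^2\le1/50$ and $\gamma\le\delta M^2$.** The multipliers depend continuously on $\eta$, and small learning rates are stable by Case 1. It is therefore enough to exclude multipliers on the unit circle.

By Lemma A.1 and conjugation, such a multiplier gives $A(e^{i\alpha})r=0$ for a unit vector $r$ and some $0<\alpha\le\pi/M$. Then
$$-G(e^{i\alpha})\,r^*Kr=1+p,\qquad p=\sum_{\ell\ne0}G\big(e^{i(\alpha+\omega_\ell)}\big)\,r^*K_\ell r .$$
The frequencies in $p$ have $t\ge\sin\frac\pi{2M}\ge1/M$, and $\Delta\ge t^2$. By (4) and (6),
$$|p|\le\tfrac32\eta LM^2\le0.03,\qquad|\operatorname{Im}p|\le\tfrac12\eta L(\delta M^3+4\gamma M)\le0.05\,\delta M .$$
The ratio of imaginary to real part of $1+p$ is thus at most $0.052\,\delta M$. By (6), the same ratio for $-G(e^{i\alpha})$ is at least $\frac\delta6\cot\frac\pi{2M}\ge\delta M/12$. This is a contradiction. ∎

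### B.2 Divergence

Let $\eta\ge C(\delta^2+M^{-2})$. By (7), this implies $\eta|\psi_1|\gtrsim CT$. We choose $J$ and $C$ large and then let $D\to\infty$.

Set $R=\tilde K^{-1}$ and $m=D^{-1}\operatorname{tr}R$. By Lemma A.2, with probability tending to one,
$$\|R\|\eqsim m\eqsim D^q,\qquad\|V^*RV-mI\|=o(m).$$
These events do not involve $\eta,\beta,\gamma$, and all estimates below are uniform in those parameters.

**Step 1: change of variable.** We parametrize $z$ near $1$ by $w=1/\Psi(z)$. Solving the resulting quadratic gives
$$z(w)=1+\frac{2w}{\delta-(1+\gamma)w+\sqrt{\delta^2+w\big(4-2\delta(1+\gamma)+(1+\gamma)^2w\big)}} .$$
Note that $\delta(1+\gamma)\le1$. For $|\arg w|<2\pi/3$ and $|w|$ below an absolute constant, the radicand has argument in $[-3\pi/4,3\pi/4]$ and modulus $\eqsim\delta^2+|w|$. So $z(w)$ is holomorphic there, and
$$|z(w)-1|\lesssim\min\{|w|/\delta,\ |w|^{1/2}\}. \tag{8}$$
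If $\operatorname{Re}w>0$, then $|z(w)|\ne1$, because $\operatorname{Re}\Psi<0$ on the unit circle. Since $z(w)>1$ for $w>0$, continuity gives
$$\operatorname{Re}w>0\ \Longrightarrow\ |z(w)|>1. \tag{9}$$

Let $w_1=-1/(m\lambda_1\psi_1)$, which has positive real part. The disk $|w/w_1-1|\le1/2$ lies in the sector above. On this disk, $|w|\eqsim D^{-q}T/M^2$. By (8), $M|z-1|\lesssim D^{-q}$ if $\delta M\ge1$, and $M|z-1|\lesssim D^{-q/2}$ otherwise. Since $M\le D$ and $q>1$, in both cases $M|z-1|=o(1/T)$.

For $\ell\ne0$, the zero and poles of $\Psi$ are at distance $\gtrsim1/M$ from $e^{i\omega_\ell}$. Therefore
$$\tilde\psi_\ell:=\Psi(z_\ell)=\psi_\ell\,\big(1+o(1/T)\big),$$
and (7) also holds for $\tilde\psi_\ell$.

**Step 2: a zero of the determinant.** Write $(w/\eta)A(z(w))=\tilde K+V\Gamma V^*+E$, where
$$\Gamma_{0j}=\lambda_j,\qquad\Gamma_{\ell j}=w\tilde\psi_\ell\lambda_j\quad(\ell\neq0),$$
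$$E=w\Big(\frac I\eta+\sum_{0<|\ell|\le J}\tilde\psi_\ell\tilde K_\ell+\sum_{|\ell|>J}\tilde\psi_\ell K_\ell\Big).$$
By (4), (7) and Lemma A.2,
$$\|R\|\,\|E\|\lesssim C^{-1}+J^{1-q}\log J+J^{-1}. \tag{10}$$

Put $x=w/w_1$ and $a_{\ell j}=\psi_\ell\lambda_j/(\psi_1\lambda_1)$. For $\ell\ne0$,
$$1+m\Gamma_{\ell j}=1-x\,a_{\ell j}(1+o(1)),\qquad|a_{\ell j}|\lesssim|\ell|^{-1}j^{-q}.$$
At most $n_0$ pairs have $|a_{\ell j}|>1/3$, where $n_0$ depends only on the spectrum. By the pigeonhole principle, some circle centered at $x=1$ with radius in $[1/4,1/2]$ stays at distance at least $1/(8n_0+8)$ from the corresponding points $1/a_{\ell j}$. All other pairs have $|xa_{\ell j}|\le1/2$. Hence $|1+m\Gamma_{\ell j}|\gtrsim1$ on this circle.

It follows that $\|R\|\,|\Gamma_{\ell j}/(1+m\Gamma_{\ell j})|\le b$ on the circle, with $b$ independent of $J$ and $C$. For $\ell=0$ the same quantity is at most $\|R\|/m\lesssim1$. By (10), Lemma A.3 applies with $f=m$ and $\varrho=\|R\|$ once $J$, $C$ and $D$ are large.

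The factor $1+m\Gamma_{11}=1-x(1+o(1))$ has a zero inside the circle by Rouché's theorem. So $A(z(w))$ is singular for some $w$ with $|w/w_1-1|<1/2$.

**Step 3: this zero is unstable.** Let $r$ be a unit null vector. Then
$$\frac{r^*Kr}w=p-\frac1\eta,\qquad p=-\sum_{\ell\ne0}\tilde\psi_\ell\,r^*K_\ell r .$$
The left side has modulus at least $\lambda_{\min}(\tilde K)/|w|\gtrsim|\psi_1|$. Thus $|p|\gtrsim|\psi_1|$ for large $C$. The weights $r^*K_\ell r$ are nonnegative, so the last bound in (7) gives
$$\operatorname{Re}p\gtrsim|p|/T\gtrsim|\psi_1|/T .$$
For large $C$ this yields $\operatorname{Re}p>1/\eta$, and hence $\operatorname{Re}w>0$. By (9) and Lemma A.1, the run is divergent. ∎

## C Exact boundaries (Proof of Theorem 2 and its corollaries)

### C.1 The unstable region

**Lemma C.1.** The set $\mathcal U_q$ is open, connected, and closed under multiplication by real numbers $\tau\ge1$. It contains $\{\operatorname{Re}\nu>q\}$. Every point $X+iY\in\overline{\mathcal U_q}$ satisfies
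$$X\ge1,\qquad(q-X)Y^2\le X^2(X-1). \tag{11}$$

*Proof.* Openness is clear, and all real $\nu>1$ belong to $\mathcal U_q$. By symmetry, take $\nu=X+iY$ with $X>1$ and $Y>0$. Put $\alpha=\arg\nu$ and $\alpha'=\arg(1-1/\nu)=\arg(\nu-1)-\arg\nu>0$. Multiplying $\nu$ by $\tau\ge1$ fixes $\alpha$ and decreases $\alpha'$.

By concavity of $\arctan$,
$$\frac\pi2-\alpha-q\alpha'=q\arctan\frac{X-1}Y-(q-1)\arctan\frac XY\ \ge\ \Big(1-\frac qX\Big)\arctan\frac XY .$$
So $\mathcal U_q$ contains the half-plane $X>q$. Every ray $\{\tau\nu:\tau\ge1\}$ enters this half-plane, which proves connectedness.

If $\nu\in\mathcal U_q$, then $q\tan\alpha'\le\tan(q\alpha')\le\cot\alpha$. Substituting $\tan\alpha=Y/X$ and $\tan\alpha'=Y/(X^2+Y^2-X)$ gives (11). ∎

**Lemma C.2.** Fix $J\ge M$ and put $Z=\tilde K/\kappa_D$. There is a continuous function $f$ on $\{\operatorname{Re}s\ge0\}$, independent of $J$, such that
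$$\sup_{\operatorname{Re}s\ge0}\,(1+|s|)\,\big\|V^*(I+sZ)^{-1}V-f(s)I\big\|\to0\quad\text{in probability}.$$
The function $F=1/f$ maps $\{\operatorname{Re}s>0\}$ conformally onto $\mathcal U_q$, with inverse $h$. On the closed half-plane, $|F(s)|\lesssim1+|s|$, and for $s\ne0$ the argument of $F(s)$ lies between $0$ and $\arg s$.

*Proof.* **The limiting spectrum.** Fix $s>0$. Put $f_D=D^{-1}\operatorname{tr}(I+sZ)^{-1}$ and $\tau_j=s\lambda_j/\kappa_D$. Let $Z^{(j)}$ be $Z$ with its $j$th term removed, and put $\vartheta_j=D^{-1}\xi_j^\top(I+sZ^{(j)})^{-1}\xi_j$. The Sherman–Morrison formula gives
$$1-f_D=\frac1D\sum_{j>J}\frac{\tau_j\vartheta_j}{1+\tau_j\vartheta_j},\qquad\mathbb E|\vartheta_j-f_D|\le\sqrt{2/D}+1/D .$$
By Lemma A.2(i), $f_D\ge c_s>0$ with high probability. On this event, replacing $\vartheta_j$ by $f_D$ changes the $j$th summand by at most $|\vartheta_j-f_D|\,\tau_j/(1+c_s\tau_j)$. Also $D^{-1}\sum_j\tau_j/(1+c_s\tau_j)=O(1)$, so the total change is $o_{\mathbb P}(1)$.

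The remaining sum is a Riemann sum in $j/D$. Using $\int_0^\infty(1+x^q)^{-1}dx=\pi/(q\sin(\pi/q))$, we obtain
$$1-f_D=(sf_D)^{1/q}+o_{\mathbb P}(1).$$
Thus $f_D$ converges to the unique $f(s)\in(0,1)$ with $(1-f)^q=sf$. Since $f(0+)=1$, the continuity theorem for Stieltjes transforms applies. The spectral distribution of $Z$ converges weakly in probability to a probability measure $\mu$, and
$$f(s)=\int\frac{\mu(dx)}{1+sx}.$$
By Lemma A.2(i), $\mu$ is supported in $[c,\infty)$ for some $c>0$. The formula extends $f$ to $\operatorname{Re}s\ge0$.

**Uniformity.** By Lemma A.2(ii), the matrix-valued measure $V^*\mathbf 1\{Z\in\cdot\}V$ converges weakly in probability to $\mu I$. The functions $x\mapsto(1+|s|)/(1+sx)$ with $\operatorname{Re}s\ge0$ are uniformly bounded and uniformly Lipschitz on $[c,\infty)$. Weak convergence is uniform over such a family.

**The conformal map.** For $\operatorname{Re}s>0$, each $1/(1+sx)$ lies in the open disk with diameter $[0,1]$. So does $f(s)$, and therefore $\operatorname{Re}F>1$. Analytic continuation from $s>0$ gives
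$$\log s=\log F+q\log(1-1/F).$$
The two arguments on the right have the same sign. This proves the claim on $\arg F$, and shows that $F(s)\in\mathcal U_q$ and $h(F(s))=s$.

Conversely, $h$ maps $\mathcal U_q$ into the right half-plane, and $F\circ h$ is the identity on $F((0,\infty))=(1,\infty)$. By the identity theorem it is the identity on the connected set $\mathcal U_q$. Finally, $(1-f)^q=sf$ gives $|F|\le\max\{2,2^q|s|\}$. The bounds extend to $\operatorname{Re}s=0$ by continuity. ∎

### C.2 Divergence

Let $s_*=h(\nu(\omega_\ell))$. Consider the values $-\lambda_jG(e^{i\omega_{\ell'}})$ for $j\ge1$ and $\ell'\neq0$. They accumulate only at $0$, while $F$ is injective with $|F|>1$. Hence there are arbitrarily small disks around $s_*$, inside the right half-plane, on whose boundary $F$ stays a positive distance from all these values. Fix one.

Since $G$ has a simple pole at $1$, the equation $\kappa_DG(z)=s$ has a holomorphic solution on this disk for large $D$:
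$$z(s)=1+(1+o(1))\,\eta_{\rm eff}\kappa_D/s,\qquad|z(s)|>1 .$$
For $J\ge M$, write
$$A(z)=(I+sZ)+V\Gamma V^*+E,\qquad\Gamma_{\ell'j}=\lambda_jG(z_{\ell'}),\qquad E=\sum_{\ell'\neq0}G(z_{\ell'})\tilde K_{\ell'} . \tag{12}$$
Then $\|(I+sZ)^{-1}\|\le1$ and $\|E\|\lesssim J^{1-q}$. Moreover,
$$\Big|\frac{\Gamma_i}{1+\Gamma_if}\Big|=\frac{|F|\,|\Gamma_i|}{|F+\Gamma_i|}. \tag{13}$$
For large $D$, (13) is bounded on the boundary circle by a constant independent of $J$. For $\ell'\ne0$ this follows from the choice of the disk, and for $\ell'=0$ from $|\Gamma_i|\to\infty$.

By Lemma C.2, Lemma A.3 applies with $\varrho=1$ when $J$ and then $B$ are large. The factor $1+\Gamma_{\ell1}f(s)$ converges uniformly to $1-\nu(\omega_\ell)f(s)$, which vanishes at $s_*$. So $A(z(s))$ is singular somewhere in the disk. The disk was arbitrarily small, which proves Theorem 2(a). ∎

### C.3 Stability

Population stability implies that, for some $\epsilon>0$,
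$$\Big|\frac{G(z)}{1+\lambda G(z)}\Big|\lesssim\frac1{|z-1|+\lambda}\qquad(|z|\ge1,\ \ 0<\lambda\le\lambda_1+\epsilon). \tag{14}$$
Near $z=1$ this holds because $1/G(z)=(z-1)(1+O(|z-1|))/\eta_{\rm eff}$ has argument in $[-2\pi/3,2\pi/3]$. Elsewhere it follows from compactness and $G(z)=O(1/z)$.

We must exclude multipliers $z^M$ with $|z|\ge1$, $|\arg z|\le\pi/M$ and $z\ne1$. Let $\epsilon_0>0$ be a small constant, independent of $J$.

**Case 1: $|z-1|\ge\epsilon_0$.** Then $|z_\ell-1|\ge\epsilon_0$ for all $\ell$. Write $\hat H_k=H+(\hat H_k-H)$ in (2), and take $e_k=z^ku_k$ with $u$ periodic. By (14) and Parseval's identity,
$$\|u\|\lesssim\epsilon_0^{-1}\max_k\|\hat H_k-H\|\;\|u\|,$$
where $\|u\|^2=\sum_{k<M}\|u_k\|^2$. Since $\mathbb E\|\hat H_k-H\|_{\rm HS}^2=O(1/B)$, with high probability this forces $u=0$ for all such $z$.

**Case 2: $|z-1|<\epsilon_0$.** The function $G(z)-\eta_{\rm eff}/(z-1)$ is bounded on $|z|\ge1$. So $\operatorname{Re}G\ge-C_0$ there, for some $C_0>0$. Set $s=\kappa_D(G(z)+C_0)$, which has $\operatorname{Re}s\ge0$. Then (12) holds after adding $-C_0\tilde K$ to $E$, and still $\|E\|\lesssim J^{1-q}$.

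By Lemma A.2(i), we may take $\varrho\eqsim(1+|s|)^{-1}$ in Lemma A.3. Then $\varrho|F(s)|\lesssim1$. By (13), it remains to bound $|\Gamma_i|/|F+\Gamma_i|$ independently of $J$.

- For $\ell\ne0$, Lemma C.1 shows that the segment $[0,\nu(\omega_\ell)]$ is disjoint from $\overline{\mathcal U_q}$, which contains $F(s)$. For small $\epsilon_0$, every $-\Gamma_{\ell j}$ is close to this segment. The ratio is therefore bounded.
- For $\ell=0$, put $\Gamma^\circ=\lambda_js/\kappa_D$. The angle between $F(s)$ and $\Gamma^\circ$ is at most $\pi/2$, so $|F+\Gamma^\circ|\ge|\Gamma^\circ|$. For small $\epsilon_0$ we have $|G(z)|\ge4C_0$, and hence $|\Gamma_{0j}-\Gamma^\circ|\le|\Gamma^\circ|/3$. The ratio is at most $2$.

Take $J$ and then $B$ large. By Lemmas C.2 and A.3, with high probability $A(z)$ is invertible for all these $z$ simultaneously. This proves Theorem 2(b). ∎

### C.4 Proof of Corollary 1

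Write $\nu(\omega)=X+iY$. By (6),
$$X=\frac{\eta\lambda_1(\chi+4\gamma t^2)}{2\Delta},\qquad\frac YX=\frac{\bar t\,(\delta+4\gamma t^2)}{t\,(\chi+4\gamma t^2)},\qquad X_0:=\lim_{\omega\to0}X=\frac{\eta\lambda_1\chi}{2\delta^2}.$$

**Above the threshold.** If $X_0>q$, then $\operatorname{Re}\nu(\omega_1)>q$ for large $M$. If the method is Polyak and $\eta\lambda_1>2(1+\beta)$, then $\nu(\pi)>1$ lies in the open set $\mathcal U_q$. For large $M$, so does the response at the harmonic nearest to $\pi$. Theorem 2(a) applies in both cases.

**Below the threshold, Polyak.** The method is population stable. For $\gamma=0$, the second inequality in (11) rearranges to
$$\eta\lambda_1\ge2(1+\beta)\,t^2+\frac{2q\delta^2}{1+\beta}\,\bar t^2 .$$
Since $t^2+\bar t^2=1$, this fails at every frequency when $\eta<\eta^*_{\rm polyak}$. Theorem 2(b) applies.

**Below the threshold, Nesterov.** Here $X_0<q$, and the method is population stable for $\beta$ near one. Suppose that $\nu(\omega)\in\overline{\mathcal U_q}$. Since $\chi\ge\delta^2$,
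$$\frac{X_0}X-1=\frac{4\beta t^2(\chi-\delta^2)}{\delta^2(\chi+4\beta t^2)}\ge0 .$$
Thus $1\le X\le X_0<q$. The condition $X\ge1$ also forces $t^2\le\Delta\le7q\delta^2$. By (11),
$$1-\frac1q\ \ge\ \frac{X-1}X\ \ge\ \frac{Y^2}{X^2}\Big(\frac{X_0}X-1\Big)\ \ge\ \frac{4\beta\,\bar t^2(\chi-\delta^2)}{(\chi+4\beta t^2)^3}.$$
As $\beta\to1$ we have $\chi\to2$ and $t\to0$, so the right side tends to $1$. This is a contradiction for $\beta\ge\beta_0(q)$, and Theorem 2(b) applies. ∎

### C.5 Proof of Corollary 2

The function $G(z)-\eta_{\rm eff}/(z-1)$ is holomorphic on $|z|\ge1$ and vanishes at infinity. Its mean over the unit circle is therefore zero. On that circle $\operatorname{Re}\frac1{z-1}=-\frac12$, so
$$\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\nu(\omega)\,d\omega=\frac{\eta_{\rm eff}\lambda_1}2>q .$$
Hence $\operatorname{Re}\nu>q$ on an open arc. For large $M$ this arc contains a nonzero harmonic. Lemma C.1 and Theorem 2(a) complete the proof. ∎

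## D Reshuffling (Proof of Theorem 3)

Let $\bar H=D^{-1}\sum_a\phi_a\otimes\phi_a$, which is positive definite on $S$, and put $\varepsilon=\max_a\|\phi_a\|^2/B$. As $B\to\infty$ with $M$ fixed, $\|\bar H\|\to\lambda_1$ and $\varepsilon\to0$ in probability. Fix a dataset for which $\varepsilon$ is small and (14) covers the spectrum of $\bar H$. Expectations below are over the permutations, and $\mathbb E_n$ conditions on the epochs before epoch $n$.

Put $W_k=\hat H_k-\bar H$. Since $0\preceq\hat H_k\preceq M\bar H$, we have $\|W_k\|\lesssim1$. Each batch of epoch $n$ is a uniform $B$-subset. So for $k$ in that epoch and any $x$ determined before it,
$$\mathbb E_nW_k=0,\qquad\mathbb E_n\|W_kx\|^2\le\varepsilon\,\langle x,\bar Hx\rangle. \tag{15}$$

Expand $G/(1+\lambda G)=\sum_{\tau\ge1}\Phi_\tau(\lambda)z^{-\tau}$. By (14) and Parseval's identity, uniformly over the eigenvalues $\lambda$ of $\bar H$ on $S$,
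$$\sup_{|z|=1}\Big|\frac{\lambda G}{1+\lambda G}\Big|\lesssim1,\qquad\lambda\sum_\tau\Phi_\tau(\lambda)^2\lesssim1. \tag{16}$$
With $\zeta_l=W_le_l$, the error is
$$e_k=e_k^{\rm full}-\sum_{l<k}\Phi_{k-l}(\bar H)\,\zeta_l, \tag{17}$$
where the full-batch error $e_k^{\rm full}$ decays exponentially.

**Within one epoch.** For $k$ in epoch $n$, let $e_k^\circ$ be the right side of (17) without the terms from epoch $n$. It is determined before that epoch. Put $d_k=e_k-e^\circ_k$ and $a_n=\sum_k\langle e_k^\circ,\bar He_k^\circ\rangle$, summing over the epoch.

The polynomials $\Phi_1,\dots,\Phi_M$ are bounded on the spectrum, and $\zeta_k=W_ke_k^\circ+W_kd_k$. Induction over the $M$ steps, followed by (15), gives
$$\mathbb E_n\sum_k\big(\|d_k\|^2+\|\zeta_k\|^2\big)\lesssim\mathbb E_n\sum_k\|W_ke^\circ_k\|^2\le\varepsilon a_n .$$
Let $b_k=\mathbb E_n\zeta_k=\mathbb E_nW_kd_k$. Since $W_k$ is symmetric, Cauchy–Schwarz gives, for every $x\in S$,
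$$|\langle x,b_k\rangle|=|\mathbb E_n\langle W_kx,d_k\rangle|\lesssim\varepsilon\sqrt{a_n}\,\|\bar H^{1/2}x\| .$$
Therefore $\|\bar H^{-1/2}b_k\|^2\lesssim\varepsilon^2a_n$.

**Across epochs.** For a sequence $x$, write $\|x\|_N^2=\sum_{k<NM}\mathbb E\langle x_k,\bar Hx_k\rangle$. Split $\zeta=b+(\zeta-b)$ in (17).

- By the first bound in (16), the contribution of $b$ has norm $\lesssim\varepsilon\|e^\circ\|_N$.
- The contributions of $\zeta-b$ from different epochs are orthogonal. Cauchy–Schwarz within each epoch and the second bound in (16) show that their sum has norm $\lesssim\sqrt\varepsilon\,\|e^\circ\|_N$.
- The estimate on $d_k$ gives $\|d\|_N\lesssim\sqrt\varepsilon\,\|e^\circ\|_N$.

Hence
$$\|e^\circ\|_N\le\|e^{\rm full}\|_N+O(\sqrt\varepsilon)\,\|e^\circ\|_N .$$
For small $\varepsilon$, this bounds $\|e^\circ\|_N$, and thus $\|e\|_N$, uniformly in $N$. So $\sum_k\mathbb E\langle e_k,\bar He_k\rangle<\infty$. Since $\bar H$ is positive definite on $S$, we conclude that $e_k\to0$ in mean square and almost surely. ∎
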